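# Detector Complexity Determines Switching Regret for Structured Bandit Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit problems whose mean losses come from an arbitrary known class, change an unknown number of times, and always favor one action by a gap $\Delta$. We show that the cost of tracking the best action is the cost of *testing* a model, which can be far smaller than the cost of learning one. For losses that are constant within each of $N$ trends, we define a detector complexity $\kappa$ by a linear program. The optimal switching regret over a long horizon $T$ has order $\sqrt{\kappa NT}$, up to a factor $\sqrt{\ln(2+\kappa/\Delta^2)}$. The constants are universal: they involve neither the number of actions nor the size of the class. For linear bandits in dimension $d$ with $T/N\ge d^2/\Delta^2$, the minimax regret is $\tilde\Theta(\sqrt{dNT}+Nd^2/\Delta)$, which improves on the usual $d\sqrt{NT}$. If the losses may drift within a trend, the regret is $\Omega(d\sqrt{NT})$ even for a constant gap. Thus, unlike in $K$-armed bandits, tracking changes of the best action is polynomially harder than tracking changes of the distribution.

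## I. Introduction

Suppose that a news site assembles its front page from $d$ features, so that exponentially many layouts are available. After some experiments it finds a layout that is clearly the best. Readers' tastes may change at any time, and the change need not show in the performance of that layout. The site must therefore keep spending some traffic on layouts that it believes to be worse. How much should it spend, and on which ones?

Nakhe and Reiffenhäuser [1] approach such questions by *trend detection*. A base algorithm is interleaved with monitoring plays, and it is restarted when those plays reveal a change. Their analysis is driven by a detector complexity, the number of samples per action that monitoring requires. They ask how much a gap in the losses can be exploited, and they name online linear optimization as the next problem for the method.

For $K$ unrelated actions the gap hardly helps. Checking every action is about as expensive as learning every action, and the optimal regret is $\tilde\Theta(\sqrt{KNT})$. For structured problems, the general methods with no assumption on the changes check for a change by repeating the learning process from time to time. The cost of learning then multiplies $\sqrt{NT}$. We show that a gap makes this unnecessary, and we identify the quantity that takes its place.

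**Summary of Contribution:** We call a trend *steady* if the mean losses are constant during it, and *drifting* if only the best action is constant.

1. For every class of losses, one linear program determines the switching regret under long steady trends, up to the square root of a logarithm that does not involve $T$ (Theorems 4 and 5, Corollary 6).
2. For a class $\mathcal F$ with decision-estimation constant $B$, the regret is $O(\sqrt{B\ln(2B/\Delta)\,NT})$ plus a cost of $\mathrm{poly}(B/\Delta,\ln|\mathcal F|)\ln T$ per trend (Theorem 7). The customary factor $\ln|\mathcal F|$ is absent from the leading term.
3. For linear bandits with $T/N\ge d^2/\Delta^2$, the minimax regret under steady trends is $\tilde\Theta(\sqrt{dNT}+Nd^2/\Delta)$. Under drifting trends it is $\Omega(d\sqrt{NT})$ (Theorems 9 and 11). Hence the restriction of our upper bounds to steady trends is necessary.

All the upper bounds come from one modular algorithm, Audit.T. It does not know $N$, and it needs no lower bound on the length of a trend or the size of a change. As in [1], a lower bound on the gap is known.

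## II. Previous Work

For $K$ actions, Exp3.S has switching regret $\tilde O(\sqrt{KNT})$ when $N$ is known [2]. Garivier and Moulines [3] showed that order $\sqrt T$ is unavoidable even with a constant gap. Our lower bounds use their device of hiding a change in a short window. Auer, Gajane and Ortner [4] removed the knowledge of $N$ for steady trends by random checks at many scales, and our schedule descends from theirs. The same rate was later obtained for drifting trends [5, 6] and for arbitrary oblivious losses [7].

For structured problems, Wei and Luo [8] proposed a reduction that runs fresh copies of a learner at many scales. For linear bandits the known gap-free rate is $\tilde O(d\sqrt{NT})$. See [9] for steady trends with unknown $N$, and the appendix of [10] for adversarial losses with known $N$.

Gerogiannis et al. [11] monitor a basis of the action set and obtain the stationary regret plus a term $\tilde O(\sqrt{dNT})$. That result requires well-separated changes, and its hidden constant depends on the inverse squared shift at the monitored actions. The gap does not bound this constant independently of $d$, since a change of the best action may move every basis action by only $O(\Delta/d)$.

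Our program is a switching counterpart of the program of Graves and Lai [12, 13]. Theorem 7 uses the decision-estimation coefficient of Foster et al. [14]. The closest precedent for our detector is due to Cutkosky et al. [15], who test a hint in a stationary linear bandit on the ball by repeating one random perturbation. Spreading such tests over dyadic precisions is Levin's work-investment strategy [16]. Our base algorithms adapt the halving method [17] and phased elimination [18].

The lower bound for drifting trends uses soft covering [19]. Two recent papers are related to it. The first [20] proves lower bounds superlinear in $d$ for estimating the optimal value of a linear bandit. The second [21] hides a new optimum behind stationary averaged feedback, shows that protection against drift can cost a factor $\log K$ on stationary losses, and asks for the optimal regret against a changing optimum.

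## III. Problem Setting

Let $\mathcal A$ be a set of $K\ge2$ actions, and let $\mathcal F\subseteq[0,1]^{\mathcal A}$ be a known class of mean loss functions. Write $r_f(a)=f(a)-\min f$. An oblivious adversary fixes $f_1,\dots,f_T\in\mathcal F$, where $T\ge2$. In round $t$ the learner chooses $A_t$ and observes $f_t(A_t)+\xi_t$. The $\xi_t$ are independent standard Gaussians. The switching regret is
$$R_T=\mathbb E\sum_{t=1}^T r_{f_t}(A_t).$$

**Assumption:** Every $f\in\mathcal F$ has a unique best action $a_f$, and $r_f(a)\ge\Delta$ for $a\neq a_f$. The number $\Delta\in(0,1]$ is known.

We consider two ways of dividing the rounds into at most $N$ intervals, called trends.

1. **Steady trends:** $f_t$ is constant on each trend.
2. **Drifting trends:** $a_{f_t}$ is constant on each trend. This is the dynamic stochastic regime of [1].

Trends are steady unless we say otherwise. The letter $C$ denotes universal constants, and $\mathrm{poly}$ denotes universal polynomials.

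For weights $w:\mathcal A\to[0,\infty)$, put $|w|=\sum_a w(a)$, $\langle w,u\rangle=\sum_a w(a)u(a)$ and $\|u\|_w^2=\sum_a w(a)u(a)^2$. The **detector complexity** of $f\in\mathcal F$ is
$$\kappa(f)=\inf\Big\{\langle w,r_f\rangle:\ w\ge0,\ \ \|h-f\|_w^2\ge r_h(a_f)\ \text{ for all }h\in\mathcal F\Big\}.\tag{1}$$
The objective is the cost of monitoring when nothing has changed. The constraint requires evidence for each alternative $h$ to arrive in proportion to the harm of ignoring it. In the Graves–Lai program, the right side is instead the same constant for every alternative.

Let $\kappa_W(f)$ be the value of (1) under the extra constraint $|w|\le W$. It decreases to $\kappa(f)$ as $W\to\infty$.

The weights $w(a)=1/(2\max\{r_f(a),\Delta\})$ are always feasible in (1). Indeed, if $b=a_h\ne a_f$ and $u=h-f$, then $u(a_f)-u(b)=r_h(a_f)+r_f(b)$, so
$$\|u\|_w^2\ge\frac{(r_h(a_f)+r_f(b))^2}{4r_f(b)}\ge r_h(a_f).$$
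Thus for $W\ge K/\Delta$ we have $\kappa_W(f)\le (K-1)/2$, and the infimum defining $\kappa_W(f)$ is attained.

## IV. The Algorithm

Audit.T has two parts. A base algorithm publishes weighted claims about the mean losses, and a detector audits claims at random. The weights are chosen so that whenever the base algorithm incurs more regret than it declares, claims of at least that much weight are false.

Fix a number of levels $J$. For $1\le j\le J$ put
$$\lambda=\lceil16\ln(2T)\rceil,\qquad n_j=4^j\lambda,\qquad D_j=2Jn_j.$$
A *claim* $c=(a_c,v_c,j_c,\nu_c)$ consists of an action, a value, a level and a weight $\nu_c\ge0$. Write $\epsilon_c=2^{-j_c}$, $n_c=n_{j_c}$ and $D_c=D_{j_c}$. A function $h$ *confirms* $c$ if $|h(a_c)-v_c|\le\epsilon_c$, and *refutes* $c$ if $|h(a_c)-v_c|\ge4\epsilon_c$. For a list $L$ of claims, define the refuted weight and the audit cost by
$$\phi_L(h)=\sum_{c\in L:\ h\text{ refutes }c}\nu_c,\qquad \pi_L(h)=\sum_{c\in L}\nu_c\,\epsilon_c^{-2}\,r_h(a_c).$$

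A *base algorithm* is a deterministic bandit algorithm with the following extra outputs. Before each step it may append claims to its list $L$, attaching a number $\rho_c\ge0$ to each. It then declares a price $P\ge0$, and a regret $\rho\ge0$ for the action $a$ that it is about to play. After any observation it may *give up*.

Let $V\ge1$ and $\chi:\mathcal F\to[0,\infty)$. We call the base algorithm *$(\chi,V)$-certifying* if three conditions hold.

- **(C1)** For every sequence of observations, at every step and for every $h\in\mathcal F$,
$$r_h(a)\le\rho+\phi_L(h),\qquad r_h(a_c)\le\rho_c+\phi_L(h)\quad(c\in L),$$
$$\pi_L(h)-V\phi_L(h)\le P\le\chi(h)+V\phi_L(h).$$
- **(C2)** For every sequence of observations, each of $\sum_{\rm steps}\rho$, $\ \sum_c\rho_cn_c$ and $\sum_c\nu_cD_c$ is at most $V$.
- **(C3)** If all observations come from one $f\in\mathcal F$, then with probability at least $1-T^{-2}$ the algorithm never gives up and $f$ confirms all its claims.

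Conditions (C1) and (C2) hold even when the observations straddle several trends. This is why we need no assumption on the trend lengths.

The time between restarts is an *epoch*. An epoch is divided into cycles of $2J$ rounds. The odd rounds of a cycle belong to the base algorithm, and round $2j$ belongs to *lane* $j$. For lane $j$, the epoch is also divided into consecutive *blocks* of $D_j$ rounds. Each block contains $n_j$ rounds of that lane.

Let $L_t$ and $P_t$ be the list and price of the latest base step at or before round $t$. The audit rate is
$$\gamma_t=\Big(V^2+\sum_{s\le t,\ s\text{ in the current epoch}}P_s\Big)^{-1/2}.$$

> **Algorithm 1: Audit.T**
>
> Start each epoch with a fresh base algorithm and no stored claims or observations. In each round $t$:
>
> 1. If the round belongs to the base algorithm, run one step of it.
> 2. For each lane $j$ whose block begins at $t$, select at most one level-$j$ claim of $L_t$ for an audit. Claim $c$ is selected with probability $\gamma_t\nu_cD_j$.
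> 3. If the round belongs to a lane that is auditing a claim $c$, play $a_c$. If the lane is idle, repeat the latest base action and discard the observation.
> 4. End the epoch if the base algorithm gives up or an alarm is raised.

The probabilities in step 2 sum to at most one, by (C2) and $\gamma_t\le1/V$. The base algorithm never sees audit observations.

### Trend Detection

An audit of $c$ stops after its $n$-th observation if $n\ge2\epsilon_c^{-2}$ and the mean of these $n$ observations is at distance less than $3\epsilon_c$ from $v_c$. It also stops when its block ends.

An *alarm* is raised when the latest $n_c$ audit observations of some claim $c$ have mean at distance more than $\frac32\epsilon_c$ from $v_c$. These observations may come from several audits of $c$ in the current epoch.

**Lemma 1.** *Suppose that $c$ is audited in a block on which $f_t=h$.*

1. *If $|h(a_c)-v_c|\le2\epsilon_c$, the audit uses at most $6\epsilon_c^{-2}$ rounds in expectation.*
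2. *If $h$ refutes $c$, then with probability at least $1/2$ the audit, if not interrupted, raises an alarm by the end of the block.*

*Proof.* Write $\epsilon=\epsilon_c$, and let $S_n$ be the sum of the first $n$ noise terms of the audit. In the first case, continuing after $n\ge2\epsilon^{-2}$ observations requires $|S_n|\ge n\epsilon$. The expected length is therefore at most $2\epsilon^{-2}+\sum_{n\ge1}2e^{-n\epsilon^2/2}\le6\epsilon^{-2}$.

In the second case, assume by symmetry that $h(a_c)\ge v_c+4\epsilon$. If $S_n\le-n\epsilon$ for some $n\ge2\epsilon^{-2}$, then the martingale $\exp(-\epsilon S_n-n\epsilon^2/2)$ reaches $e$. By Ville's inequality this has probability at most $1/e$. Otherwise the audit collects $n_c$ observations with mean above $v_c+3\epsilon$, which raises an alarm. ∎

## V. Regret Analysis

The first lemma converts a weighted squared distance into refuted weight. It holds for all alternatives at once, which is why no union bound over $\mathcal F$ enters our leading terms.

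Given weights $w$, values $v(a)\in[0,1]$ on the support of $w$, and a depth $1\le m\le J$, the *ladder* $\mathrm{Lad}(w,v,m)$ is the list of claims
$$\big(a,\ v(a),\ j,\ 64\,w(a)4^{-j}\big),\qquad w(a)>0,\quad 1\le j\le m.$$

**Lemma 2.** *For $L=\mathrm{Lad}(w,v,m)$ and every $h\in\mathcal F$,*
$$\phi_L(h)\ge\|h-v\|_w^2-16\cdot4^{-m}|w|,\qquad \pi_L(h)=64m\langle w,r_h\rangle,\qquad \sum_{c\in L}\nu_c\epsilon_c^{-2}=64m|w|.$$

*Proof.* The two identities are immediate. Fix $a$ and let $x=|h(a)-v(a)|\le1$. If $x<4\cdot2^{-m}$, then $w(a)x^2\le16\cdot4^{-m}w(a)$. Otherwise some $2\le j\le m$ satisfies $4\cdot2^{-j}\le x<8\cdot2^{-j}$. The level-$j$ claim for $a$ is then refuted, and its weight is at least $w(a)x^2$. Summing over $a$ proves the inequality. ∎

**Theorem 3.** *With a $(\chi,V)$-certifying base algorithm, Audit.T satisfies*
$$R_T\le C\sqrt{N\sum_{t=1}^T\chi(f_t)}+CNV.$$

*Proof.* Put $\phi_t=\phi_{L_t}(f_t)$, $\ \Phi=\mathbb E\sum_t\phi_t$ and $Q=\mathbb E\sum_tP_t$. For an epoch $e$, let $Q_e=\sum_{t\in e}P_t$, and let $N_e$ be the number of trends that meet $e$. Set $f_t=f_T$ for $t>T$. Call a block *clean* if $f_t$ is constant on it.

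*Step 1: the number of epochs.* Let $G$ be the event that, for every claim $c$ of every epoch, any $n_c$ consecutive audit noise terms of $c$ have mean of absolute value less than $\epsilon_c/2$. At most one such window begins in each round. The claim audited in a round is chosen before that round's noise is drawn. So each window fails with probability at most $2e^{-\lambda/8}$, and $\mathbb P(G^c)\le1/(2T)$.

Apply (C3) to each possible starting round of an epoch. Outside an event of probability $1/T$, every epoch contained in one trend has all its claims confirmed, and its base algorithm does not give up. On $G$, such an epoch raises no alarm either. Hence, with probability at least $1-3/(2T)$, every epoch except the last contains a change.

There are always at most $T$ epochs, so their expected number is at most $N+3/2$. It follows that
$$\mathbb E\sum_e1\le\mathbb E\sum_eN_e\le3N.\tag{2}$$

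*Step 2: the refuted weight.* Fix an epoch and imagine that it continues with alarms ignored. Condition on the earlier history and on the noise in all its base rounds. This fixes every $L_t$ and $\gamma_t$. The selections and audits in distinct blocks are then independent.

For a clean block $b$ of lane $j$ that starts at $s$, let $q_b$ be $\gamma_sD_j$ times the weight of the level-$j$ claims in $L_s$ that $f_s$ refutes. By Lemma 1, with probability at least $q_b/2$ the observations of this block alone raise an alarm. In that case we say that the block *succeeds*.

Order the clean blocks by their last rounds. Let $H_e$ be the sum of $q_b$ over the clean blocks that end before the last round of the actual epoch. These blocks form an initial segment of the order, and none of them succeeds. Thus $H_e>x$ requires every block to fail in the shortest initial segment whose total exceeds $x$. Hence $\mathbb P(H_e>x)\le e^{-x/2}$, and the conditional expectation of $H_e^2$ is at most $8$. By (2), $\mathbb E\sum_eH_e^2\le24N$.

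The sum $\sum_{t\in e}\phi_t$ adds up $\nu_c$ over the pairs $(c,t)$ such that $c\in L_t$ and $f_t$ refutes $c$. Call a pair *regular* if the block of lane $j_c$ containing $t$ is clean, starts with $c$ already listed, and ends before the last round of $e$. Since $1/\gamma_s\le\sqrt{V^2+Q_e}$, the regular pairs contribute at most $H_e\sqrt{V^2+Q_e}$.

For a given $c$, the other pairs lie in the block where $c$ is published, in the last block, or in one of at most $N_e-1$ blocks containing a change. They contribute at most $2N_e\sum_c\nu_cD_c\le2N_eV$. By the Cauchy–Schwarz inequality and (2),
$$\Phi\le\sqrt{24N(3NV^2+Q)}+6NV\le C\sqrt{NQ}+CNV.\tag{3}$$

*Step 3: the regret.* By (C1), a round without an audit costs at most $\rho+\phi_t$, where $\rho$ is the latest declared regret. Each declaration is used at most twice, so the terms $\rho$ total at most $2V$ per epoch.

A round that audits $c$ costs at most $x_c(f_t)+\phi_t$, where $x_c(h)=\min\{r_h(a_c),\rho_c\}$. We bound the sum of the terms $x_c(f_t)$ in three parts.

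(a) *Blocks that are not clean.* Each lane has at most $N_e$ such blocks in epoch $e$, counting its last block. Over all lanes they contribute at most $N_e\sum_c\rho_cn_c\le N_eV$.

(b) *Rounds with $|f_t(a_c)-v_c|>2\epsilon_c$.* On $G$, an alarm is raised once $c$ has received $n_c$ such observations within one trend. So these rounds contribute at most $N_eV$ in epoch $e$. The event $G^c$ adds at most $1$ to the total expectation.

(c) *The remaining audits.* Put
$$z_{j,t}=\sum_{c\in L_t,\ j_c=j}\nu_c\epsilon_c^{-2}x_c(f_t),\qquad \bar z_j=\sum_{c:\ j_c=j}\nu_c\epsilon_c^{-2}\rho_c,$$
where the second sum runs over all claims of the epoch. By Lemma 1, a clean block $b$ of lane $j$ that starts at $s$ contributes at most $6\gamma_sD_jz_{j,s}$ in conditional expectation.

Set $\gamma_t=0$ after the end of the epoch. The sequence $\gamma_t$ is nonincreasing, and $z_{j,t}$ is nondecreasing on a clean block. Therefore
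$$\gamma_sD_jz_{j,s}\le\sum_{t\in b\cap e}\gamma_tz_{j,t}+(\gamma_s-\gamma_{s+D_j})D_j\bar z_j.$$
Summed over blocks and lanes, the last terms give at most $\sum_jD_j\bar z_j/V$. Since $\nu_cD_c\le V$, this is at most $\sum_c\epsilon_c^{-2}\rho_c\le V$.

By (C1), $\sum_jz_{j,t}\le P_t+V\phi_t$. So the other terms sum to at most
$$\sum_{t\in e}\gamma_t(P_t+V\phi_t)\le2\sqrt{Q_e}+\sum_{t\in e}\phi_t.$$

Collect these bounds and use $\mathbb E\sum_e\sqrt{Q_e}\le\sqrt{3NQ}$. This gives
$$R_T\le7\Phi+C\sqrt{NQ}+CNV.\tag{4}$$

*Step 4: the declared prices.* Let $X=\sum_t\chi(f_t)$. By (C1), $Q\le X+V\Phi$, so $\sqrt{NQ}\le\sqrt{NX}+\sqrt{NV\Phi}$. Substitute this in (3) and use $C\sqrt{NV\Phi}\le\Phi/2+C^2NV/2$. Since $\Phi$ is finite, we get $\Phi=O(\sqrt{NX}+NV)$. The same bound then holds for $\sqrt{NQ}$, and (4) completes the proof. ∎

We now construct a base algorithm whose price is the detector complexity. Write $\psi(x)=x\ln(2+x/\Delta^2)$.

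**Theorem 4.** *For every class $\mathcal F$ and every $W\ge K/\Delta$, Audit.T with a suitable base algorithm satisfies*
$$R_T\le C\sqrt{N\sum_{t=1}^T\psi\big(\kappa_W(f_t)\big)}+N\,\mathrm{poly}(W)\ln T.$$

*Proof.* Let $J$ be the least integer with $4^J\ge256W/\Delta$, and put $\epsilon=2^{-J}$. Then $16\epsilon\le\Delta/\sqrt K<\Delta$.

The base algorithm first plays each action $\lceil2\epsilon^{-2}\ln(2KT^2)\rceil$ times, with an empty list, $\rho=1$ and $P=0$. Let $v$ be the vector of empirical means, clipped to $[0,1]$. Put
$$\mathcal G=\{h\in\mathcal F:\|h-v\|_\infty<4\epsilon\}.$$
If $\mathcal G$ is empty, the algorithm gives up. Any $h,h'\in\mathcal G$ satisfy $\|r_h-r_{h'}\|_\infty<\Delta$. So the members of $\mathcal G$ share a best action $\hat a$, and $r_h\le2r_{h'}$.

Choose any $g\in\mathcal G$. Let $w\ge0$ minimize $\langle w,r_g\rangle$ subject to
$$|w|\le W,\qquad\|h-v\|_w^2\ge r_h(\hat a)/4\quad\text{for all }h\in\mathcal F,\tag{5}$$
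and call the minimum $\hat\kappa$.

For $f\in\mathcal G$, let $w_f$ attain $\kappa_W(f)$. Then $\|f-v\|_{w_f}^2\le16\epsilon^2W\le\Delta/16$. Since $r_h(\hat a)$ is either zero or at least $\Delta$, the triangle inequality shows that $w_f$ satisfies (5). Consequently
$$\hat\kappa\le2\kappa_W(f)\le K\qquad\text{for every }f\in\mathcal G.\tag{6}$$

Write $w=w_0+w_1$, where $w_0$ is the mass on $\hat a$. Then $|w_1|\le\hat\kappa/\Delta$. Let $m$ be the least positive integer with $4^m\ge256|w_1|/\Delta$. Thus $m\le J$ and $m\le C\ln(2+\hat\kappa/\Delta^2)$.

The algorithm publishes $\mathrm{Lad}(8w_0,v,J)$, $\mathrm{Lad}(8w_1,v,m)$, and a *guard* claim $(a,v(a),J,\hat\kappa\epsilon^2/K)$ for each action $a$. All claims have $\rho_c=1$. From then on it plays $\hat a$, with $\rho=0$ and $P=1025m\hat\kappa$.

By Lemma 2 and (5), $\phi_L(h)\ge2r_h(\hat a)-\Delta$. By the gap assumption, $\phi_L(h)\ge r_h(\hat a)$. This gives the first line of (C1). For the second line, Lemma 2 gives
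$$\pi_L(h)\le512JWr_h(\hat a)+512m\langle w_1,r_h\rangle+\hat\kappa.$$

If $h\in\mathcal G$, then $r_h(\hat a)=0$ and $\langle w_1,r_h\rangle\le2\hat\kappa$. So $\pi_L(h)\le P$, and $P\le C\psi(\kappa_W(h))$ by (6).

If $h\notin\mathcal G$, then $h$ refutes a guard, so $\hat\kappa\le K\epsilon^{-2}\phi_L(h)$. Also $r_h(\hat a)\le\phi_L(h)$ and $\langle w_1,r_h\rangle\le\hat\kappa/\Delta$. So both $P$ and $\pi_L(h)$ are at most $\mathrm{poly}(W)\phi_L(h)$.

Hence (C1) holds with $\chi=C\psi(\kappa_W)$ and $V=\mathrm{poly}(W)\ln T$. The three sums in (C2) are also at most $\mathrm{poly}(W)\ln T$. Under a single $f$ we have $\|v-f\|_\infty\le\epsilon$ with probability at least $1-T^{-2}$, which gives (C3). Theorem 3 now applies. ∎

**Theorem 5.** *Let $f\in\mathcal F$ have $\kappa=\kappa(f)>0$. Let $N\ge3$ and $T/N\ge\max\{4\kappa/\Delta^2,\,400/\kappa\}$. For every algorithm there is a sequence with at most $N$ steady trends on which*
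$$R_T\ge\sqrt{\kappa NT}/60.$$
*The sequence equals $f$ in all but at most $\sqrt{\kappa NT}/\Delta$ rounds.*

*Proof.* Take $k=\lfloor(N-1)/2\rfloor\ge N/4$ periods of length $n=\lfloor T/k\rfloor\ge T/(2k)\ge T/N$. Use $f$ in any remaining rounds. Put $x=\sqrt{\kappa n}/20$, so that $1\le x\le\Delta n/40$.

We fix the periods in order and force regret at least $x$ in each. Suppose the earlier periods are fixed. Let $\mu(a)$ be the expected number of plays of $a$ in the current period when its losses equal $f$ throughout. If $\langle\mu,r_f\rangle\ge x$, we keep these losses.

Otherwise the weights $\kappa\mu/x$ have cost less than $\kappa$, so they are infeasible in (1). Hence some $h\in\mathcal F$ satisfies
$$g:=r_h(a_f)\ge\Delta,\qquad\|h-f\|_\mu^2<gx/\kappa.$$
Let $\ell=\lceil4x/g\rceil\le5x/g\le n/8$. The period contains at least $n/(2\ell)$ disjoint windows of length $\ell$. For each window, consider replacing $f$ by $h$ on that window only.

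Compare the laws of the history up to the end of the window. By the chain rule, the divergence of the original law from the modified law, averaged over windows, is at most
$$\frac{2\ell}{n}\cdot\frac12\|h-f\|_\mu^2\le\frac{5x^2}{\kappa n}=\frac1{80}.$$
By Pinsker's inequality, the average total variation distance is below $0.1$.

Under the original law, the expected number of plays other than $a_f$ in the period is at most $x/\Delta$. By Markov's inequality, the probability that they fill at least half of a window is on average at most $4x/(\Delta n)\le0.1$.

So for some window, under the modified law, $a_f$ is played at least $\ell/2$ times with probability at least $1/2$. The regret is then at least $g\ell/4\ge x$.

The resulting sequence has at most $2k+1\le N$ trends. Its regret is at least $kx\ge\sqrt{\kappa NT}/60$. It differs from $f$ in at most $5kx/\Delta\le\sqrt{\kappa NT}/\Delta$ rounds. ∎

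Since these sequences equal $f$ in almost every round, Theorems 4 and 5 match near each individual $f$, for large $W$ and long trends, up to the logarithm in $\psi$. They also determine the minimax regret.

**Corollary 6.** *Let $\mathcal F$ be closed, with $\kappa^*=\sup_{f}\kappa(f)>0$. There is a constant $C_{\mathcal F}$ such that, for $N\ge3$ and $T/N\ge C_{\mathcal F}\ln^2T$, the minimax regret $R^*$ over sequences with at most $N$ steady trends satisfies*
$$\frac1C\sqrt{\kappa^*NT}\ \le\ R^*\ \le\ C\sqrt{\kappa^*NT\ln(2+\kappa^*/\Delta^2)}.$$

*Proof.* The lower bound is Theorem 5, applied to an $f$ with $\kappa(f)\ge\kappa^*/2$.

For the upper bound, choose for each $f$ a solution $w_f$ of the constraints in (1) with cost at most $2\kappa^*$. Every $f'\in\mathcal F$ close enough to $f$ has $a_{f'}=a_f$, $\ r_{f'}\le2r_f$ and $\|f'-f\|_{w_f}^2\le\Delta/4$. Then $4w_f$ is feasible for $f'$, with cost at most $16\kappa^*$. Finitely many such neighborhoods cover $\mathcal F$. So a single $W$ gives $\kappa_W\le16\kappa^*$ on all of $\mathcal F$. Apply Theorem 4, and choose $C_{\mathcal F}$ large enough to absorb its second term. ∎

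The second term in Theorem 4 grows with $K$. We next remove this dependence under a standard structural condition. Say that $\mathcal F$ has *decision-estimation constant* $B\ge1$ if, for every $v\in[0,1]^{\mathcal A}$ and $\Gamma>0$, some distribution $p$ on $\mathcal A$ satisfies
$$\langle p,r_h\rangle\le B/\Gamma+\Gamma\|h-v\|_p^2\qquad\text{for all }h\in\mathcal F.\tag{7}$$
This says that the squared-error coefficient of [14], with an unrestricted reference function, is at most $B/\Gamma$.

**Theorem 7.** *If $\mathcal F$ is finite and has decision-estimation constant $B$, then Audit.T with a suitable base algorithm satisfies*
$$R_T\le C\sqrt{B\ln(2B/\Delta)\,NT}+N\,\mathrm{poly}(B/\Delta,\ln|\mathcal F|)\ln T.$$

*Proof.* Put $\Gamma=8B/\Delta$. Let $J$ be the least integer with $4^J\ge128\Gamma/\Delta$, and let $\epsilon=2^{-J}$. Given $v$, take $p$ from (7) and form $L^0=\mathrm{Lad}(8\Gamma p,v,J)$. By Lemma 2,
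$$\phi_{L^0}(h)\ge8\langle p,r_h\rangle-2\Delta,\qquad\pi_{L^0}(h)=512J\Gamma\langle p,r_h\rangle.$$

The total weight $\bar\nu$ of $L^0$ is $O(\Gamma)$. Sample $M$ claims independently in proportion to their weights, and give each the weight $\bar\nu/M$. The resulting values of $\phi$ and $\pi$ are unbiased averages of variables in $[0,4^J\bar\nu]$. By Hoeffding's inequality, for $M=\mathrm{poly}(B/\Delta)\ln(2|\mathcal F|)$ some sample changes both by at most $\Delta$ for all $h\in\mathcal F$. Fix such a list $L=L(v)$. It satisfies
$$\phi_L(h)\ge8\langle p,r_h\rangle-3\Delta,\qquad\pi_L(h)\le1537JB+64J\Gamma\phi_L(h).\tag{8}$$

The base algorithm keeps a set $\mathcal V$, initially $\mathcal F$. It repeats the following with an empty list, $\rho=1$ and $P=0$. Let $v$ be a pointwise median of $\mathcal V$. Estimate the mean loss of each action in $L(v)$ to accuracy $\epsilon/2$.

- If some estimate differs from $v(a)$ by more than $\epsilon/2$, keep only the $h\in\mathcal V$ with $h(a)$ strictly on that side of $v(a)$. This removes at least half of $\mathcal V$. Give up if $\mathcal V$ becomes empty.
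- Otherwise stop repeating. If some $\hat a$ has $p(\hat a)\ge1/2$, publish $L(v)$ with $\rho_c=1$, and play $\hat a$ from then on with $\rho=0$ and $P=1537JB$. If there is no such action, give up.

At most $M'=M(1+\log_2|\mathcal F|)$ estimates are made. Use $\lceil8\epsilon^{-2}\ln(2M'T^2)\rceil$ plays for each. Then (C2) holds with $V=\mathrm{poly}(B/\Delta,\ln|\mathcal F|)\ln T$.

If $p(\hat a)\ge1/2$, then (8) gives $\phi_L(h)\ge4r_h(\hat a)-3\Delta$, and hence $\phi_L(h)\ge r_h(\hat a)$. Together with (8), this gives (C1) with $\chi=1537JB$.

Under a single $f$, all estimates are accurate with probability at least $1-T^{-2}$. Then $f$ stays in $\mathcal V$ and confirms the final list, so $\phi_L(f)=0$. By (8), $\langle p,r_f\rangle\le3\Delta/8$, so $p(a_f)\ge5/8$ and the algorithm does not give up. This is (C3), and Theorem 3 applies. ∎

### Extension to Anytime Version

If $T$ is unknown, run Audit.T on consecutive periods of lengths $2,4,8,\dots$. Each period meets at most $N$ trends. When $\chi$ is bounded by a constant $\bar\chi$, the square-root terms of Theorem 3 form a geometric series with sum $O(\sqrt{\bar\chi NT})$. Thus the leading terms of Corollary 6, Theorem 7 and Theorem 9 below are unchanged. The additive terms gain a factor $O(\ln T)$.

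## VI. Extension to Linear Bandits

In this section $\mathcal A\subset\mathbb R^d$ is finite, and every member of $\mathcal F$ is a linear function. We need a design with small support.

**Lemma 8.** *Every nonempty finite $\mathcal B\subset\mathbb R^d$ carries a distribution $p$, supported on at most $8d$ points, such that $\max_{\mathcal B}|u|\le3\sqrt d\,\|u\|_p$ for every linear function $u$.*

*Proof.* The Kiefer–Wolfowitz theorem [22] gives a distribution $p_0$ with $\max_{\mathcal B}u^2\le d\|u\|_{p_0}^2$ for all linear $u$. The theorem of Batson, Spielman and Srivastava [23] gives, for any $n$-dimensional space of functions, weights $w$ on at most $4n$ points with $\|u\|_{p_0}^2\le\|u\|_w^2\le9\|u\|_{p_0}^2$ on that space. Apply it to the affine functions. Taking $u=1$ shows that $|w|\le9$, so $p=w/|w|$ works. ∎

**Theorem 9.** *Let $\beta=\ln(2d/\Delta)$. For linear bandits, Audit.T with a suitable base algorithm satisfies*
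$$R_T=O\Big(\beta\sqrt{dNT}+\frac{Nd^2\beta^2\ln T}{\Delta}\Big).$$

*Proof.* The base algorithm runs phases $k=1,\dots,k_*$, where $k_*=\lceil\log_2(4/\Delta)\rceil$. Put $g_k=2^{-k}$. Let $m_k$ be the least integer with $4^{m_k}\ge576d/g_k^2$, and let $J=m_{k_*}$. Both $J$ and $k_*$ are $O(\beta)$.

Start with $\mathcal A_1=\mathcal A$. Phase $k$ has three steps.

1. Take the design $p_k$ of Lemma 8 for $\mathcal A_k$. Play each support point $\lceil2\cdot4^{m_k}\ln(16dk_*T^2)\rceil$ times, declaring $\rho=4g_k$. Let $v_k$ be the empirical means, clipped to $[0,1]$.
2. Publish $L^k=\mathrm{Lad}(w_k,v_k,m_k)$ with $w_k=(36d/g_k)p_k$ and $\rho_c=4g_k$.
3. Let $\hat f_k$ be a linear function minimizing $\|v_k-\hat f_k\|_{p_k}$. Set $\mathcal A_{k+1}=\{a\in\mathcal A_k:\hat f_k(a)\le\min_{\mathcal A_k}\hat f_k+g_k\}$.

After the last phase, play a fixed action of $\mathcal A_{k_*+1}$ with $\rho=0$. Declare $P=9216\,dJk_*$ throughout.

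Fix any observations and any $h\in\mathcal F$. Let $e_k=\max_{\mathcal A_k}|h-\hat f_k|$. Since $\hat f_k$ is an orthogonal projection of $v_k$, we have $\|h-\hat f_k\|_{p_k}\le\|h-v_k\|_{p_k}$. Lemmas 2 and 8 give
$$\phi_{L^k}(h)\ge\big(4e_k^2/g_k-g_k\big)_+\ge2(2e_k-g_k)_+.\tag{9}$$

If a minimizer of $h$ on $\mathcal A_k$ is eliminated, its loss under $h$ is at most $2e_k-g_k$ below that of a minimizer of $\hat f_k$, which survives. Thus in all cases
$$\min_{\mathcal A_{k+1}}h-\min_{\mathcal A_k}h\le(2e_k-g_k)_+.$$
Also, every $a\in\mathcal A_{k+1}$ satisfies $h(a)-\min_{\mathcal A_k}h\le g_k+2e_k\le2g_k+(2e_k-g_k)_+$. Add these inequalities over the phases and use (9). From the end of phase $k$ onward,
$$r_h(a)\le2g_k+\tfrac12\phi_L(h)\qquad(a\in\mathcal A_{k+1}).\tag{10}$$
This also holds for $k=0$, with $g_0=1$.

Inequality (10) justifies all the declarations $4g_k=2g_{k-1}$. For the final action it gives $r_h(a)\le\Delta/2+\phi_L(h)/2$. By the gap assumption, $r_h(a)\le\phi_L(h)$. Finally, Lemma 2 gives
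$$\pi_L(h)\le\sum_k64J\,\frac{36d}{g_k}\big(4g_k+\phi_L(h)\big)\le P+\frac{CJd}{\Delta}\phi_L(h).$$

The three sums in (C2) are, in order, $O(d^2(\beta+\ln T)/\Delta)$, $\ O(d^2\lambda/\Delta)$ and $O(dJ^2\lambda/\Delta)$. So (C1) and (C2) hold with $\chi=P=O(d\beta^2)$ and $V=Cd^2\beta^2\ln T/\Delta$. A union bound over the at most $8dk_*$ empirical means gives (C3). Apply Theorem 3. ∎

This detector is cheap because it tests one estimated model. Under drifting trends, a detector has to tolerate every model with the same best action. The next lemma shows that this can cost as much as learning.

**Lemma 10.** *Let $c_0=1/240000$. For all sufficiently large $d$ and all $\Delta\le1/4$, there are a finite $\mathcal A\subset\mathbb R^d$ and a linear class $\mathcal F_0\cup\mathcal F_1$ with gap $\Delta$ that have the following properties.*

1. *All members of $\mathcal F_0$ have the same best action $a_0$.*
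2. *Put $n_0=\lceil c_0d^2/\Delta^2\rceil$. For every randomized algorithm and every $\ell\ge2n_0$, its regret over $\ell$ stationary rounds is at least $\Delta n_0/4$ for some $f\in\mathcal F_0$, or at least $\Delta\ell/4$ for some $f\in\mathcal F_1$.*

*Proof. Step 1: the class.* Put $q=d-2$, $\ \mu=\mathcal N(0,I_q/q)$ and $m=\lceil e^{q/1000}\rceil$. Let $U$ consist of $m$ independent samples from $\mu$, and let $\mu_1$ be uniform on $U$. With probability tending to one as $q\to\infty$:

- (U1) $\big|\|u\|^2-1\big|\le1/8$ and $|\langle u,u'\rangle|\le1/8$ for all distinct $u,u'\in U$.
- (U2) $|\mu_1(S)-\mu(S)|\le m^{-1/3}$ for every set $S$ of the form $\{\theta:F(\theta)>0\}$, where $F$ is a polynomial of degree at most two.

Indeed, Gaussian tail bounds show that (U1) fails with probability at most $2me^{-q/512}+2m^2e^{-q/144}$. The sets in (U2) have VC dimension at most $(q+2)^2$. So the uniform deviation is $O(q\sqrt{\ln m/m})$ with probability tending to one [24]. Fix a set $U$ with both properties.

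Let $\Theta_0=\{\theta:\max_{u\in U}|\langle u,\theta\rangle|\le1/8\}$. Then $\mu(\Theta_0)\ge1-2me^{-q/144}=1-o(1)$. Let $\mu_0$ be $\mu$ conditioned on $\Theta_0$.

The actions are $a_0=(1,0,0)$ and $a_u=(1,1,u)$ for $u\in U$. The losses are
$$f_\theta(a_0)=\tfrac12,\qquad f_\theta(a_u)=\tfrac12+3\Delta\big(\tfrac12-\langle u,\theta\rangle\big).$$
Put $\mathcal F_0=\{f_\theta:\theta\in\Theta_0\}$ and $\mathcal F_1=\{f_\theta:\theta\in U\}$. These functions are linear, take values in $[0,1]$, and have gap at least $9\Delta/8$. The best action is $a_0$ for $\theta\in\Theta_0$, and $a_\theta$ for $\theta\in U$.

*Step 2: indistinguishability.* Call a play other than $a_0$ a *query*. We show that, for any procedure making at most $n_0$ queries, the laws of its transcript under $\theta\sim\mu_0$ and $\theta\sim\mu_1$ are within $1/4$ in total variation.

Observations at $a_0$ do not depend on $\theta$, so we treat them as internal randomness. By conditioning on that randomness, we may assume that the procedure is deterministic. We may also assume that it makes exactly $n_0$ queries.

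Let $p_\theta(z)$ be the density of its transcript. Let $p_\mu$ and $p_{\mu_1}$ be the mixtures under the two priors, and put $\Lambda_z(\theta)=p_\theta(z)/p_\mu(z)$. For each $z$, the function $\ln\Lambda_z(\theta)$ is a polynomial of degree at most two in $\theta$.

Under the prior $\mu$, every posterior is Gaussian with covariance at most $I_q/q$. Each query therefore gives at most $\frac12\ln\big(1+9\Delta^2\cdot\frac{9}{8q}\big)\le6\Delta^2/q$ nats of information about $\theta$. Under the joint law of $\theta\sim\mu$ and $z$, we get $\mathbb E\ln\Lambda\le6\Delta^2n_0/q$. Also $\mathbb E(\ln\Lambda)_-\le\mathbb E[1/\Lambda]\le1$. With $\tau=m^{1/4}$, Markov's inequality gives
$$\mathbb P(\Lambda>\tau)\le\frac{6\Delta^2n_0/q+1}{q/4000}\le0.1+o(1).\tag{11}$$

Now write $\min\{\Lambda_z,\tau\}=\int_0^\tau\mathbf 1\{\Lambda_z>s\}\,ds$ and apply (U2) to each level set. For every transcript $z$,
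$$\frac{p_{\mu_1}(z)}{p_\mu(z)}\ge\int\min\{\Lambda_z,\tau\}\,d\mu-\tau m^{-1/3}\ge1-\int\Lambda_z\mathbf 1\{\Lambda_z>\tau\}\,d\mu-m^{-1/12}.$$
Integrating $(1-p_{\mu_1}/p_\mu)_+$ against $p_\mu$ gives
$$\mathrm{TV}(p_\mu,p_{\mu_1})\le\mathbb P(\Lambda>\tau)+m^{-1/12}.$$
Together with (11) and $\mathrm{TV}(\mu,\mu_0)=o(1)$, this proves the bound $1/4$ for large $d$.

*Step 3: the regret.* Let $X$ be the number of queries in $\ell$ rounds. Suppose the regret is below $\Delta n_0/4$ for every member of $\mathcal F_0$. Then $\mathbb E_{\mu_0}X\le n_0/4$, so $\mathbb P_{\mu_0}(X\le n_0)\ge3/4$.

This event is decided by the run stopped just before query $n_0+1$. So Step 2 gives $\mathbb P_{\mu_1}(X\le n_0)\ge1/2$. On this event $a_0$ is played at least $\ell/2$ times. The average regret under $\mu_1$ is therefore at least $\Delta\ell/4$. ∎

**Theorem 11.** *Let $d$ be sufficiently large, $\Delta\le1/4$, $N\ge3$ and $T/N\ge d^2/\Delta^2$.*

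1. *Under steady trends, some $d$-dimensional linear class with gap $\Delta$ has minimax regret $\Omega(\sqrt{dNT}+Nd^2/\Delta)$.*
2. *Under drifting trends, the class of Lemma 10 has minimax regret $\Omega(d\sqrt{NT})$.*

*Both bounds hold even if $N$ is known.*

*Proof.* For part 1, first take the standard basis as the action set, with all loss functions of gap at least $\Delta$. Let $f=(\frac12,\frac12+\Delta,\dots,\frac12+\Delta)$. Lowering a suboptimal coordinate $b$ to $\frac12-\Delta$ forces $w(b)\ge1/(4\Delta)$ in (1). So $(d-1)/4\le\kappa(f)\le(d-1)/2$, and Theorem 5 gives $\Omega(\sqrt{dNT})$.

Next take the class of Lemma 10, and split the rounds into $N$ periods of length at least $2n_0$. Once the earlier periods are fixed, the learner is a randomized algorithm on the current period. So some stationary loss forces regret at least $\Delta n_0/4$ there. The total is $\Omega(Nd^2/\Delta)$. The harder of these two classes proves part 1.

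For part 2, take $k=\lfloor(N-1)/2\rfloor$ periods of length $n=\lfloor T/k\rfloor\ge4n_0$. Put $s=\lfloor\sqrt{n/n_0}\rfloor\ge2$. Each period contains $s$ windows of length $\ell=sn_0$. Fix the windows in order, applying Lemma 10 to each.

If a member of $\mathcal F_0$ forces regret $\Delta n_0/4$ in the current window, use it and continue. Otherwise use a member of $\mathcal F_1$ that forces regret $\Delta sn_0/4$, and move on to the next period. Fill all unused rounds with a member of $\mathcal F_0$.

In either case the period has regret at least $\Delta sn_0/4=\Omega(d\sqrt n)$. The action $a_0$ is best outside at most one window per period, so there are at most $2k+1\le N$ drifting trends. The total regret is $\Omega(kd\sqrt n)=\Omega(d\sqrt{NT})$. ∎

For a constant gap and $T/N\ge d^3$, the class of Lemma 10 thus has regret $\tilde O(\sqrt{dNT})$ under steady trends and $\Omega(d\sqrt{NT})$ under drifting trends. The latter is also the rate for fully adversarial linear losses, up to logarithms [10].

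## VII. Conclusion

With a gap and steady trends, learning is paid for about once per trend. The coefficient of $\sqrt{NT}$ is the cost of testing, and the program (1) determines it for every class, up to the square root of a logarithm. For linear bandits this saves a factor $\sqrt d$, and the saving is lost when the means may drift within a trend.

We have not closed the logarithmic gap in Corollary 6. Our algorithms use a known $\Delta$, and the base algorithms for general classes need not be computationally efficient. It also remains open to find a counterpart of (1) for drifting trends.

## References

[1] P. Nakhe and R. Reiffenhäuser. Trend detection based regret minimization for bandit problems. arXiv:1709.05156.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[3] A. Garivier and E. Moulines. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011.

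[4] P. Auer, P. Gajane and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.

[5] J. Suk and S. Kpotufe. Tracking most significant arm switches in bandits. *COLT*, 2022.

[6] Y. Abbasi-Yadkori, A. György and N. Lazić. A new look at dynamic regret for non-stationary stochastic bandits. arXiv:2201.06532.

[7] M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.

[8] C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. *COLT*, 2021.

[9] K. Hong, Y. Li and A. Tewari. An optimization-based algorithm for non-stationary kernel bandits without prior knowledge. *AISTATS*, 2023.

[10] H. Luo, M. Zhang, P. Zhao and Z.-H. Zhou. Corralling a larger band of bandits: a case study on switching regret for linear bandits. arXiv:2202.06151.

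[11] A. Gerogiannis, Y.-H. Huang, S. Bose and V. V. Veeravalli. Detection augmented learning in non-stationary bandit environments. arXiv:2610.25782.

[12] T. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.

[13] R. Combes, S. Magureanu and A. Proutière. Minimal exploration in structured stochastic bandits. *NeurIPS*, 2017.

[14] D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487.

[15] A. Cutkosky, C. Dann, A. Das and Q. Zhang. Leveraging initial hints for free in stochastic linear bandits. *ALT*, 2022.

[16] O. Goldreich. *Introduction to Property Testing*. Cambridge University Press, 2017.

[17] T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.

[18] T. Lattimore, C. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

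[19] T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.

[20] Optimal-value estimation in linear bandits: geometry, randomization, and adaptivity. arXiv:2612.11476.

[21] The price of recovery in linear bandits under predictable drift. arXiv:2612.50364.

[22] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.

[23] J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

[24] V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.
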